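# Polynomial Time Support Estimation for Unions of Rectangles: The Optimal Exponent under the Hypergraph Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the support of a uniform density in $[0,1]^d$, for fixed $d\ge2$. The support is a union of $k$ possibly overlapping axis-parallel rectangles, and its volume is bounded away from zero. With $n$ iid observations, the minimax rate for the measure of the symmetric difference is $k/n$, up to a logarithmic factor. We define an estimator by a linear program. It runs in polynomial time, does not use $k$, and attains the rate
$$\min\left\{k^d/n,\;\; k\,n^{-(d+1)/(2d)},\;\; \sqrt{k/n}\right\}$$
up to logarithmic factors. Assuming the planted clique hypothesis for hypergraphs of every fixed order, we prove that for $k=\lceil n^\theta\rceil$, $0<\theta<1$, no polynomial time estimator improves this rate by a power of $n$. The hypothesis for ordinary graphs already implies that the minimax rate is unattainable in polynomial time for these $k$, even in the plane.

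**Mathematics Subject Classifications:** 62G05, 68Q17

**Key Words:** adaptive estimation, computational lower bounds, excess mass, linear programming, planted clique, set estimation.

## 1 Introduction

This article asks how accurately a fast algorithm can estimate a support which is built from many simple pieces. We answer the question for uniform densities on unions of axis-parallel rectangles. The upper bound is unconditional, and the matching lower bound rests on a hypothesis from average case complexity.

Such supports arise in the detection of abnormal behaviour, an application which goes back to Devroye and Wise (1980). A machine may have $k$ normal regimes, each described by tolerance intervals for $d$ measurements. The regimes may overlap, and only normal operation is observed.

Earlier methods for this kind of problem fall into three groups:

1. estimators which search over a whole class of sets,
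2. estimators which are built on recursive partitions,
3. covering algorithms from learning theory.

Estimators of the first group give the minimax rates, see Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995) and, for convex polytopes, Brunel (2016). For unions of $k$ rectangles they give the rate $k/n$ up to a logarithm, but the search takes time exponential in $k$.

The second group is our starting point. Following Donoho (1997), Klemelä (2004) minimized an excess mass criterion, penalized by the number of rectangles in the estimate, over dyadic partitions. His aim was an estimator which is fast, nearly minimax, and free of assumptions on the number and location of the components. Related tree methods are studied by Scott and Nowak (2006), Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026). The oracle inequalities for these methods count the cells of a partition. A union of $k$ rectangles may need of the order of $k^d$ pieces when it is written as a disjoint union, and the resulting bound is then $k^d/n$, up to logarithms.

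In the third group, Blumer, Ehrenfeucht, Haussler and Warmuth (1989) showed that greedy covering attains the rate $k/n$, up to logarithms, in polynomial time. It needs correctly labelled points from both the set and its complement. Bshouty, Goldman, Mathias, Suri and Tamaki (1998) allow noisy labels, with polynomial bounds for the sample size. In support estimation no point of the complement is observed.

It is natural to hope that a better algorithm would remove the restriction to partitions and reach $k/n$. We show that this is impossible if finding evidence of a planted clique is hard. Under the hypergraph version of that hypothesis we identify the best exponent in every fixed dimension $d\ge 2$:

| Number of rectangles | Minimax rate | Rate in polynomial time |
|---|---|---|
| $k\le n^{1/(2d)}$ | $k/n$ | $k^d/n$ |
| $n^{1/(2d)}\le k\le n^{1/d}$ | $k/n$ | $k\,n^{-(d+1)/(2d)}$ |
| $n^{1/d}\le k\le n$ | $k/n$ | $\sqrt{k/n}$ |

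The upper bounds hold up to logarithms. The conditional lower bounds hold for $k=\lceil n^\theta\rceil$, $0<\theta<1$, up to an arbitrarily small power of $n$. Thus the partition bound is optimal in the first range and can be improved in the other two. In the last range it is vacuous, whereas our estimator is consistent for every $\theta<1$.

The estimator minimizes a fractional number of rectangles, subject to lower bounds for local excess masses. The excess mass is due to Hartigan (1987) and Müller and Sawitzki (1991). Minimizing complexity under a family of residual constraints is the principle of Davies and Kovac (2001) and Candès and Tao (2007). One step of the analysis uses the sampling argument of Schapire, Freund, Bartlett and Lee (1998).

Planted clique reductions were used for sparse principal components by Berthet and Rigollet (2013) and for submatrix detection by Ma and Wu (2015). The hypergraph version was used for tensor problems by Zhang and Xia (2018), Brennan and Bresler (2020) and Luo and Zhang (2022). Diakonikolas, Diakonikolas, Kane, Wang and Zarifis (2023) found a gap between sample sizes $1/\epsilon$ and $1/\epsilon^2$ for statistical query learning of noisy halfspaces. These problems are high dimensional, while here $d$ may be two.

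The main new step in our reduction is geometric. We fold a hypergraph of high order into the cube, so that a clique becomes a product of Cantor-like sets. Many such products can be removed from the same region, and what remains is still a union of few rectangles.

Section 2 defines the estimator and describes its computation. Section 3 states the upper and lower bounds. Section 4 contains the proofs.

We write $\operatorname{mes}(A)$ for Lebesgue measure, $I_A$ for the indicator of $A$, and $d_1(A,B)=\operatorname{mes}(A\Delta B)$. Rectangles are always axis-parallel. The law of one observation is $P$, the empirical measure is $P_n$, and $P\phi=\int\phi\,dP$. The relation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

## 2 Definition of the estimator

Let $X_1,\dots,X_n\in[0,1)^d$ be the observations, where $n\ge3$.

### 2.1 Cover estimator

**Collection of rectangles.** Put
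$$J=\lceil3\log_2n\rceil,\qquad \Lambda=(J+1)^d,\qquad \alpha=dJ/n .$$
Let $\mathcal D$ be the collection of products of $d$ half open dyadic subintervals of $[0,1)$, each of length at least $2^{-J}$. Then $\#\mathcal D\le2^{(J+1)d}$, and each point of $[0,1)^d$ lies in exactly $\Lambda$ members of $\mathcal D$. We call a rectangle *occupied* if it contains an observation and *empty* otherwise.

**The level.** For $U\in\mathcal D$ define the allowance
$$e(U)=\alpha+\frac2n\left\lceil n\sqrt{\alpha P_n(U)}\right\rceil .$$
We estimate the height of the density by
$$\hat\lambda=\max\left\{1,\ \max_{U\in\mathcal D}\frac{P_n(U)-e(U)}{\operatorname{mes}(U)}\right\}.$$

**Definition 1** *A rectangle $B\in\mathcal D$ is* admissible *if it is occupied and*
$$P_n(U)-\hat\lambda\operatorname{mes}(U)\ge-e(U)\qquad\text{for all }U\in\mathcal D\text{ with }U\subset B. \tag{1}$$

**The linear program.** Give each admissible rectangle a weight $w_B\in[0,1]$, and put $g=\sum_Bw_BI_B$. We minimize the complexity $\sum_Bw_B$ subject to
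$$g(X_i)\ge1,\qquad i=1,\dots,n, \tag{2}$$
$$P_n(gI_U)-\hat\lambda\int_Ug\ \ge\ -\Lambda\,e(U),\qquad U\in\mathcal D. \tag{3}$$

**The estimator.** Let $\hat w$ be a minimizer and let $\hat g=\sum_B\hat w_BI_B$. The *cover estimator* is
$$\hat A_n=\{x:\hat g(x)\ge1/2\}. \tag{4}$$
If the program is infeasible, we take the whole cube. The estimator has no tuning parameters.

### 2.2 Solving the minimization problem

**Definition 2** *An estimator $\tilde A_n$ runs in* polynomial time *if an algorithm decides whether $x\in\tilde A_n$ in time polynomial in $n$, on every input. The algorithm has access to the binary digits of $x$ and of the observations, and to a string of random bits which is the same for all $x$.*

**Lemma 1** *For fixed $d$ the cover estimator runs in polynomial time. Its linear program can be written with at most $n\Lambda$ variables and at most $(d+2)n\Lambda$ constraints of the forms (2) and (3).*

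*Proof.* There are at most $n\Lambda$ occupied rectangles, and only these matter for $\hat\lambda$. For empty $U$ we have $e(U)=\alpha$, so (1) and (3) become stronger when $U$ is enlarged while staying empty. An empty member of $\mathcal D$ which is maximal, either in the cube or in an occupied $B$, is a half of an occupied member. Each occupied member has at most $d$ empty halves. Hence at most $(d+1)n\Lambda$ rectangles $U$ need to be checked.

All coefficients are rational numbers with $O(\log n)$ digits, and they depend on $J$ digits of each coordinate. Linear programs are solvable in polynomial time (Khachiyan, 1979). □

## 3 Rates of convergence

Fix $d\ge2$ and $0<\gamma\le1/2$. Let $\mathcal S_k$ be the class of sets $S\subset[0,1]^d$ which are unions of at most $k$ closed rectangles and satisfy $\operatorname{mes}(S)\ge\gamma$. The observations are iid and uniform on $S$. The maximal risk of an estimator is
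$$R_{n,k}(\tilde A_n)=\sup_{S\in\mathcal S_k}E_S\,d_1(\tilde A_n,S).$$
The positive constants $c$ and $C$ depend only on $d$ and $\gamma$.

### 3.1 Upper bounds

We first record the benchmark without computational constraints, which follows from standard arguments.

**Proposition 2** *For $2\le k\le n$,*
$$c\,\frac kn\le\inf_{\tilde A_n}R_{n,k}(\tilde A_n)\le C\,\frac{k\log n}n,$$
*where the infimum is over all estimators.*

Define
$$\psi(n,k)=\min\left\{k^d/n,\;\;k\,n^{-(d+1)/(2d)},\;\;\sqrt{k/n}\right\}.$$

**Theorem 3** *Let $\hat A_n$ be the cover estimator (4). For all $n\ge3$ and $1\le k\le n$,*
$$R_{n,k}(\hat A_n)\le C(\log n)^C\,\psi(n,k).$$

Both results are proved in Section 4.

**Remark 1.** The estimator depends on neither $k$ nor $\gamma$. It therefore attains all three terms of $\psi$ adaptively.

**Remark 2.** Suppose that the complement of $S\in\mathcal S_k$ is, up to a null set, a union of $k'$ open rectangles disjoint from $S$. Then the proof gives the bound $C(\log n)^C(k+k')/n$. The cover estimator loses a power of $n$ against $k/n$ only if the complement is much more complicated than the support.

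### 3.2 Lower bounds for polynomial time estimators

Let $r\ge2$ and $0<\delta<1/2$. We observe a hypergraph on $N$ vertices. Under the null hypothesis, each $r$-element set of vertices is an edge with probability $1/2$, independently. Under the alternative, we also choose a uniformly random set of $\kappa=\lfloor N^{1/2-\delta}\rfloor$ vertices, called the clique, and make all its $r$-element subsets edges.

**Hypothesis PC($r$).** *For no $\delta\in(0,1/2)$ is there a randomized polynomial time test whose two error probabilities both tend to zero as $N\to\infty$.*

PC(2) is the planted clique conjecture in a weak form. For $r\ge3$ it is the corresponding form of the hypergraphic planted clique conjecture. See Luo and Zhang (2020, 2022) for a discussion and supporting evidence.

For $0<\theta<1$ let $k_n=\lceil n^\theta\rceil$. Then $\psi(n,k_n)\asymp n^{-\rho_d(\theta)}$, where
$$\rho_d(\theta)=\max\left\{1-d\theta,\;\;\frac{d+1}{2d}-\theta,\;\;\frac{1-\theta}2\right\}.$$

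**Theorem 4** *Assume PC($r$) for every $r\ge2$. Let $d\ge2$, $0<\theta<1$ and $\eta>0$. Every polynomial time estimator $\tilde A_n$ satisfies*
$$\limsup_{n\to\infty}\ n^{\rho_d(\theta)+\eta}\,R_{n,k_n}(\tilde A_n)=\infty .$$

Under this assumption, Theorems 3 and 4 show that $\rho_d(\theta)$ is the best exponent attainable in polynomial time. The estimator in Theorem 4 may depend on $\theta$, and its value need not be a union of rectangles.

**Theorem 5** *Assume PC(2). Let $d\ge2$, $0<\theta<1$ and $\eta>0$, and put*
$$\rho_*(\theta)=\max\{1-2\theta,\ 2(1-\theta)/3\}.$$
*Every polynomial time estimator $\tilde A_n$ satisfies*
$$\limsup_{n\to\infty}\ n^{\rho_*(\theta)+\eta}\,R_{n,k_n}(\tilde A_n)=\infty .$$

**Remark 3.** We have $\rho_*(\theta)<1-\theta$ for all $\theta\in(0,1)$. So PC(2) alone rules out a polynomial time estimator with an oracle inequality in which each rectangle of an arbitrary union costs $(\log n)^C/n$. For $d=2$ and $\theta\le1/4$ we have $\rho_*(\theta)=\rho_2(\theta)$, and PC(2) gives the exact exponent.

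**Remark 4.** Some complexity assumption is unavoidable. If P = NP, the search in the proof of Proposition 2 can be done in polynomial time, after rounding the data. We do not know whether Theorem 4 follows from PC(2).

**Remark 5.** The lower bounds pass to every larger model. Examples are unions of $k$ convex sets, and densities which are only bounded above and below on their support. Theorem 3 is claimed only for uniform densities and axis-parallel rectangles.

## 4 Proofs

Section 4.1 treats the benchmark and Section 4.2 the cover estimator. Section 4.3 constructs supports from cliques, and Section 4.4 turns an estimator into a test. The theorems are assembled in Section 4.5.

### 4.1 The minimax rate

*Proof of Proposition 2.* For the upper bound we may assume $4dk\le n$. A sequence of $2dk$ indices, read in $k$ groups of length $2d$, determines the union of the $k$ bounding boxes of the corresponding observations. Among such unions which contain the whole sample, let $\tilde A$ have the least volume.

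One of these unions is contained in $S$. Hence $\operatorname{mes}(\tilde A)\le\operatorname{mes}(S)$, and
$$d_1(\tilde A,S)\le2\operatorname{mes}(S\setminus\tilde A)\le2P(\tilde A^c).$$
Conditioning on the selected observations and summing over the index sequences gives
$$\Pr\bigl(P(\tilde A^c)>\epsilon\bigr)\le n^{2dk}e^{-\epsilon(n-2dk)} .$$
Integration over $\epsilon$ proves the upper bound.

For the lower bound, take half of the cube together with $k-1$ slabs of volume $1/(8n)$ in the other half. Each slab has two possible positions, and all positions are disjoint. Moving one slab changes the support by $1/(4n)$ in $d_1$. It changes the law of the sample by at most $1/4$ in total variation. Assouad's lemma gives the claim. □

### 4.2 Bounds for the cover estimator

In this section $a\lesssim b$ means $a\le C(\log n)^Cb$. We may assume that $n$ is larger than a constant. Fix $S=R_1\cup\dots\cup R_k\in\mathcal S_k$, with $k\le n$, and put
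$$\lambda=1/\operatorname{mes}(S)\in[1,1/\gamma],\qquad H=[0,1)^d\setminus S .$$

**An inner cover.** Any rectangle contains a union of at most $(2J)^d$ members of $\mathcal D$ which exhausts it up to volume $2d\,2^{-J}$. Apply this to each $R_j$. We obtain a collection $\mathcal D_0\subset\mathcal D$ of at most $K=k(2J)^d$ subsets of $S$, whose union $S_0$ satisfies $\operatorname{mes}(S\setminus S_0)\le2dn^{-2}$. Let $g_0=\sum_{B\in\mathcal D_0}I_B$. Then $0\le g_0\le\Lambda$.

**Holes and slabs.** The *cut points* in direction $i$ are $0$, $1$, and the endpoints of the $i$th sides of the rectangles $R_j$. They divide the cube into at most $(2k+1)^d$ open rectangles, each of which is contained in $S$ or disjoint from it. We call the latter *holes*. They cover $H$ up to a null set.

Let $\tau$ be the power of two with $2\alpha^{1/d}<\tau\le4\alpha^{1/d}$. Let $Z_i$ be the union of the slabs $\{x:x_i\in I\}$, where $I$ runs over the dyadic intervals of length $\tau$ which contain a point within distance $\tau$ of a cut point in direction $i$. Thus $Z_i$ is a disjoint union of at most $6(k+1)$ members of $\mathcal D$, each of volume $\tau$. None of these objects depends on the sample.

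**Deviations.** For a fixed function $\phi$ with values in $[0,1]$ and $y>0$,
$$\Pr\left(\bigl|\sqrt{P_n\phi}-\sqrt{P\phi}\bigr|>\sqrt y\right)\le2e^{-ny}. \tag{5}$$
This follows from Theorem 1 of Hoeffding (1963), because the Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$.

Let $\Omega$ be the event that all observations lie in $S_0$ and that $|\sqrt{P_n\phi}-\sqrt{P\phi}|\le\sqrt\alpha$ for each of the functions
$$\phi=I_U,\qquad\phi=I_{U\cap Z_i},\qquad\phi=g_0I_U/\Lambda\qquad(U\in\mathcal D,\ 1\le i\le d).$$
By (5),
$$\Pr(\Omega^c)\le\frac{2d}{\gamma n}+2(d+2)2^{(J+1)d}e^{-dJ}\le\frac Cn. \tag{6}$$
On $\Omega$, each of these functions satisfies
$$|P_n\phi-P\phi|\le\alpha+2\sqrt{\alpha\min(P_n\phi,P\phi)}\le e(U). \tag{7}$$
The number $n\sqrt{\alpha P_n(U)}$ is either zero or at least one. Therefore, on $\Omega$,
$$e(U)\le\alpha+4\sqrt{\alpha P_n(U)}\lesssim\frac1n+\sqrt{\frac{\operatorname{mes}(U)}n}. \tag{8}$$

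**Lemma 6** *On $\Omega$ we have $0\le\lambda-\hat\lambda\lesssim\sqrt{k/n}$, the linear program is feasible, and $\sum_B\hat w_B\le K$.*

*Proof.* By (7), $P_n(U)-e(U)\le P(U)\le\lambda\operatorname{mes}(U)$ for all $U\in\mathcal D$. Since $\lambda\ge1$, this gives $\hat\lambda\le\lambda$.

Some $B\in\mathcal D_0$ has volume at least $\gamma/(2K)$. For this rectangle $P(B)=\lambda\operatorname{mes}(B)$, so (7) and (8) give
$$\lambda-\hat\lambda\le\frac{2e(B)}{\operatorname{mes}(B)}\lesssim\frac kn+\sqrt{\frac kn}\lesssim\sqrt{\frac kn}.$$

If $U\in\mathcal D$ is contained in $S$, then $\hat\lambda\operatorname{mes}(U)\le P(U)\le P_n(U)+e(U)$. Hence the occupied members of $\mathcal D_0$ are admissible. Give them weight one and give all other rectangles weight zero. The resulting function $g$ satisfies (2), since the observations lie in $S_0$. Moreover $g\le g_0$, with equality at the observations. As $g_0$ vanishes outside $S$, (7) yields
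$$\hat\lambda\int_Ug\le P(g_0I_U)\le P_n(g_0I_U)+\Lambda e(U)=P_n(gI_U)+\Lambda e(U).$$
This is (3). The total weight is at most $K$. □

We next bound the part of the support which the estimator misses.

**Lemma 7** *We have $E\,[\operatorname{mes}(S\setminus\hat A_n)I_\Omega]\lesssim k/n$.*

*Proof.* Let $T=\lceil120K\log n\rceil$. Let $\mathcal F$ be the family of all sets
$$F=\left\{x:\frac1T\sum_{l=1}^TI_{B_l}(x)\ge\frac3{4K}\right\},\qquad B_1,\dots,B_T\in\mathcal D\cup\{\emptyset\}.$$
This family is deterministic. Put $\epsilon=(\log\#\mathcal F+\log n)/n$, so that $\epsilon\lesssim k/n$. With probability at least $1-1/n$, every $F\in\mathcal F$ which contains the sample has $P(F^c)\le\epsilon$.

Fix a sample in $\Omega$ with this property. Draw $B_1,\dots,B_T$ independently, taking the value $B$ with probability $\hat w_B/K$ and the value $\emptyset$ with the remaining probability. The average in the definition of $F$ has mean $\hat g(x)/K$.

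Both $1-\sqrt{3/4}$ and $\sqrt{3/4}-\sqrt{1/2}$ exceed $\sqrt{1/60}$. We apply (5) to these $T$ draws, with $y=1/(60K)$. A point with $\hat g(x)\ge1$ lies outside $F$ with probability at most $2n^{-2}$. A point with $\hat g(x)<1/2$ lies in $F$ with probability at most $2n^{-2}$.

By (2) and Markov's inequality, with probability at least $1-4/n>0$ the set $F$ contains the sample and satisfies $P(F\setminus\hat A_n)\le1/n$. For such a set $F$,
$$\operatorname{mes}(S\setminus\hat A_n)\le P(\hat A_n^c)\le P(F^c)+P(F\setminus\hat A_n)\le\epsilon+1/n.\qquad□$$

The three terms of $\psi$ come from the weight placed outside the support.

**Lemma 8** *On $\Omega$ we have $\int_H\hat g\lesssim\psi(n,k)$.*

*Proof.* We use throughout that $\hat g\le\Lambda$ and $\sum_B\hat w_B\le K$. For a bounded function $\phi\ge0$ on the cube,
$$\int_H\phi\le\lambda\int_H\phi=(\lambda-\hat\lambda)\int\phi+\left(\hat\lambda\int\phi-P_n\phi\right)+(P_n\phi-P\phi). \tag{9}$$
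Take $\phi=I_B$ for an admissible $B$. Lemma 6, (1), (7) and (8) give
$$\operatorname{mes}(B\cap H)\lesssim\sqrt{\frac kn}\operatorname{mes}(B)+\sqrt{\frac{\operatorname{mes}(B)}n}+\frac1n. \tag{10}$$

*The bound $\sqrt{k/n}$.* We have $\sum_B\hat w_B\operatorname{mes}(B)=\int\hat g\le\Lambda$. By the Cauchy–Schwarz inequality, $\sum_B\hat w_B\sqrt{\operatorname{mes}(B)}\le\sqrt{K\Lambda}$. Multiplying (10) by $\hat w_B$ and summing gives $\int_H\hat g\lesssim\sqrt{k/n}$.

*The bound $k^d/n$.* Up to volume $2d\,2^{-J}$, a hole is a union of at most $(2J)^d$ members $U$ of $\mathcal D$. These are empty, so (3) and $\hat\lambda\ge1$ give $\int_U\hat g\le\Lambda\alpha$. Each hole therefore contributes $\lesssim1/n$, and there are at most $(2k+1)^d$ holes. The same argument applies to the $k'$ rectangles of Remark 2.

*The bound $k\omega$, where $\omega=n^{-(d+1)/(2d)}$.* If $k>n^{1/d}$, then $\sqrt{k/n}\le k\omega$ and there is nothing more to prove. Let $k\le n^{1/d}$. Since $\tau\lesssim n^{-1/d}$,
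$$\tau\sqrt{k/n}+\sqrt{\tau/n}+1/n\lesssim\omega. \tag{11}$$
Call $B$ *thin* if one of its sides has length at most $\tau$. A thin rectangle has volume at most $\tau$. By (10) and (11), the thin rectangles contribute $\lesssim k\omega$ to $\int_H\hat g$.

Let $B$ be admissible and not thin, and let $Q$ be a hole which meets $B$. Suppose that all sides of $B\cap Q$ were longer than $\tau$. Then $B\cap Q$ would contain a dyadic cube of side $\tau/2$. This cube belongs to $\mathcal D$, is empty, and has volume greater than $\alpha$, which contradicts (1).

So some side of $B\cap Q$, say the $i$th, has length at most $\tau$. The $i$th side of $B$ is longer than that. Hence one endpoint of the $i$th side of $B\cap Q$ is a cut point, and $B\cap Q\subset Z_i$. It follows that the rectangles which are not thin contribute at most $\sum_{i=1}^d\int_H\hat gI_{Z_i}$.

Apply (9) with $\phi=\hat gI_{Z_i}$. By Lemma 6, the first term is $\lesssim k\tau\sqrt{k/n}$. For the second term we add the constraints (3) over the slabs which form $Z_i$. By (8), this term is $\lesssim k(\sqrt{\tau/n}+1/n)$. By (7) and the Cauchy–Schwarz inequality, the third term is at most
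$$\sum_B\hat w_B\left(\alpha+2\sqrt{\alpha P(B\cap Z_i)}\right)\le K\alpha+2\sqrt{\alpha K\,P(\hat gI_{Z_i})}\lesssim\frac kn+k\sqrt{\frac\tau n}.$$
By (11), all three terms are $\lesssim k\omega$. □

### 4.3 Supports with hidden cliques

Fix integers $d_0\in\{2,\dots,d\}$ and $L\ge1$, and a rational number $\delta\in(0,1/2)$. Put $r=d_0L$. From now on limits are taken as $N\to\infty$, and implied constants may depend on all fixed parameters.

Let $b$ be the largest power of two with $rb\le N$. Define
$$m=b^L,\qquad p=\kappa/N,\qquad h=(pb)^r,$$
where $\kappa=\lfloor N^{1/2-\delta}\rfloor$. Then
$$p^2b\le1,\qquad pb\to\infty,\qquad h\asymp m^{d_0(1/2-\delta)}. \tag{12}$$
The construction has three further positive integer parameters $M$, $q$ and $t$. Here $M$ is a power of two and $qm^{d_0}\le M$.

**Cells.** Cut the cube along the first coordinate into $M/m^{d_0}$ equal *compartments*. Cut each compartment into $m$ equal parts along each of the first $d_0$ coordinates. This gives $M$ dyadic *cells*, each of volume $1/M$.

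Within its compartment, a cell is indexed by $d_0$ integers, each with $L$ digits in base $b$. Choose $r$ disjoint groups of $b$ vertices, one group for each digit position, and identify the values of that digit with the vertices of its group. A cell then corresponds to an $r$-element set with one vertex in each group.

**The support.** For $1\le j\le q$ and $1\le a\le t$, choose independently a uniformly random set of $\kappa$ vertices. We call it clique $(j,a)$. Let $H_{j,a}$ be the set of cells of compartment $j$ whose $r$ vertices all lie in this clique. It is a product of $r$ sets of digits, and
$$E\,\#H_{j,a}\le b^rp^r=h .$$
Let $\mathcal H=\bigcup_{j,a}H_{j,a}$. Let $S$ be the closure of the union of all cells outside $\mathcal H$.

**Lemma 9** *The set $S$ is a union of closed rectangles whose expected number is at most*
$$1+q(L+1)^{d_0}\,b\,(t\sqrt m+t^2).$$

*Proof.* The compartments after the first $q$ form at most one rectangle. Fix one of the first $q$ compartments, say compartment $j$.

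For $u\in\{0,\dots,L\}^{d_0}$, a *block of level $u$* is obtained by prescribing the $u_i$ leading digits of the $i$th index, for each $i$. It is a rectangle. There are $b^{|u|}$ such blocks, where $|u|=\sum_iu_i$. A given block meets $H_{j,a}$ with probability at most $p^{|u|}$.

Call a block *free* if it contains no cell of $\mathcal H$. The maximal free blocks cover the cells outside $\mathcal H$, so it suffices to count them. There is at most one of level zero.

Let $B$ be a maximal free block of level $u\ne0$. For each $i$ with $u_i\ge1$, let $B^i$ be the block obtained by releasing the last prescribed digit of the $i$th index. By maximality, $B^i$ meets $H_{j,a_i}$ for some $a_i$.

If only one entry of $u$ is positive, then $|u|\le L$. By (12), the expected number of maximal free blocks of this level is at most
$$b^{|u|}\,t\,p^{|u|-1}=bt(bp)^{|u|-1}\le bt\sqrt m .$$

Suppose that $u_i\ge1$ and $u_{i'}\ge1$ for some $i\ne i'$. Then $a_i\ne a_{i'}$. Indeed, each digit prescribed in $B$ is prescribed in $B^i$ or in $B^{i'}$, so a product set which meets both of these blocks also meets $B$. Different cliques are independent. Hence the expected number of maximal free blocks of this level is at most
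$$b^{|u|}\,t^2p^{2(|u|-1)}=bt^2(bp^2)^{|u|-1}\le bt^2 .$$
Summing over levels and compartments proves the lemma. □

### 4.4 From an estimator to a test

**Lemma 10** *Suppose that $M$, $q$ and $t$ are computable in time polynomial in $N$, and that $M$ is bounded by a polynomial in $N$. Put $n=M/16$. Assume that*

*(a) $t\log M=o(h)$;*

*(b) with probability tending to one, $S$ is a union of at most $k_n$ closed rectangles;*

*(c) some polynomial time estimator satisfies $M\,R_{n,k_n}(\tilde A_n)=o(qth)$.*

*Then PC($r$) is false.*

*Proof.* We are given a hypergraph on $N$ vertices, and we construct a test in three steps.

*Labels.* Choose $(j_0,a_0)$ uniformly among the $qt$ pairs. Generate all cliques $(j,a)\ne(j_0,a_0)$ as in Section 4.3, and let $\mathcal H'$ be the union of their sets $H_{j,a}$.

Attach a bit to each cell. In compartment $j_0$ the bit is one when the corresponding set of vertices is an edge of the given hypergraph. In the other compartments the bits are independent fair coins. A cell receives label $0$ if its bit is one or if it belongs to $\mathcal H'$. Every other cell receives label $1$ or $2$, according to a fair coin.

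*Samples.* If fewer than $n$ cells have label $1$, we accept the null hypothesis. Otherwise we do the following for each integer $s\in[M/2,M]$, with fresh randomness. The number $s$ is a guess for the number of cells in the support.

Put the cells with label $1$ in a uniformly random order, and select $n$ cells one after another. When $v$ distinct cells have been selected, with probability $v/s$ we repeat one of them, chosen uniformly. Otherwise we take the next cell in the list. For each selection we draw an independent uniform point in the selected cell. We apply $\tilde A_n$ to these $n$ points.

Now draw a new uniform point in each of the $M$ cells. Let $W_s$ be the set of cells whose new point lies outside $\tilde A_n$.

*Decision.* Let $V_s$ consist of the cells of $W_s\setminus\mathcal H'$ which lie in compartment $j_0$ and do not have label $1$. Let $Y_s$ be the number of cells of $V_s$ with label $2$. We reject the null hypothesis if, for some $s$,
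$$Y_s<\tfrac13\,\#V_s-\sqrt{\#V_s\,\log M}. \tag{13}$$

The test runs in polynomial time. The cells are dyadic, so the digits of the uniform points can be generated exactly. The other random choices can be made from fair bits with an exponentially small error in total variation.

*The null hypothesis.* Condition on $(j_0,a_0)$, on $\mathcal H'$, on the set of cells with label $1$, and on the randomness of the second step. This determines all the sets $V_s$. The cells outside $\mathcal H'$ which do not have label $1$ have label $2$ independently, with probability $1/3$. By Hoeffding's inequality, (13) has probability at most $M^{-2}$ for each $s$. The probability of rejection is thus at most $1/M$.

*The alternative.* Let the planted clique be clique $(j_0,a_0)$. The $qt$ cliques then have the law of Section 4.3. Given the cliques, the cells of $\mathcal H$ have label $0$. The other cells have independent labels $0,1,2$, with probabilities $1/2,1/4,1/4$. This description does not involve $(j_0,a_0)$, so that pair is independent of the cliques and the labels.

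Let $s=M-\#\mathcal H$ be the correct guess. Let $G$ be the event that $s\ge M/2$, that $S\in\mathcal S_{k_n}$, and that at least $n$ cells have label $1$. By (12) we have $p^rh\le1$, so (a) gives $tp^r\to0$. Therefore
$$E\,\#\mathcal H/M\le qth/M\le tp^r\to0 .$$
When $s\ge M/2$, the number of cells with label $1$ is binomial with mean at least $2n$. Together with (b), this shows that $\Pr(G)\to1$.

On $G$ write $W=W_s$, $V=V_s$ and $Y=Y_s$. Condition on the cliques and on the number of cells with label $1$. These determine whether $G$ holds. The shuffled list is a sample without replacement from the $s$ cells of $S$. Since the guess is correct, the selection rule turns it into a sample with replacement. So on $G$ the estimator receives $n$ iid uniform points from $S$, and (c) gives
$$E\,[\#(W\Delta\mathcal H)\,I_G]\le M\,R_{n,k_n}(\tilde A_n)=o(qth). \tag{14}$$

Let $H^*_{j,a}$ be the set of cells which belong to $H_{j,a}$ and to no other of these sets. The sets $H^*_{j,a}$ are disjoint subsets of $\mathcal H$. The pair $(j_0,a_0)$ is uniform, and it is independent of the cliques, of $G$ and of $W$. Write $H^*=H^*_{j_0,a_0}$. Averaging over this pair and using (14), we obtain
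$$E\,[\#(H^*\setminus W)\,I_G]=o(h),\qquad E\,[\#V\,I_G]\le\frac{E\,\#\mathcal H+o(qth)}q=O(th). \tag{15}$$

The size of $H_{j_0,a_0}$ is a product of $r$ hypergeometric variables. Each has mean $pb\to\infty$ and variance at most $pb$. Hence $\#H_{j_0,a_0}/h\to1$ in probability. Furthermore,
$$E\,\#(H_{j_0,a_0}\setminus H^*)\le h\,tp^r=o(h).$$
With (15), this gives
$$\#(W\cap H^*)=(1+o_P(1))\,h,\qquad\#V=O_P(th). \tag{16}$$

The cells of $H^*$ have label $0$, lie in compartment $j_0$, and are not in $\mathcal H'$. Thus $V\cap\mathcal H=W\cap H^*$. Condition as under the null hypothesis, and also on the planted clique. Then $Y$ is binomial with $\#V-\#(W\cap H^*)$ trials and success probability $1/3$. With conditional probability at least $1-M^{-2}$,
$$Y\le\tfrac13\,\#V-\tfrac13\,\#(W\cap H^*)+\sqrt{\#V\,\log M}.$$
By (16) and (a), $\sqrt{\#V\log M}=o_P(h)$. Hence (13) holds with probability tending to one. Both error probabilities of the test tend to zero. □

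### 4.5 Finishing the proofs

*Proof of Theorem 3.* On $\Omega$ we have $\operatorname{mes}(\hat A_n\setminus S)\le2\int_H\hat g$, by (4). The loss never exceeds one, and $k/n\le\psi(n,k)$. The theorem follows from (6), Lemma 7 and Lemma 8. □

*Proof of Theorem 4.* Suppose that a polynomial time estimator has $R_{n,k_n}(\tilde A_n)=O(n^{-\rho_d(\theta)-\eta})$. Since $\rho_d$ is continuous, we can choose rational numbers $\theta'\in(0,\theta)$ and $\delta\in(0,1/4)$ with
$$\rho_d(\theta')+\delta<\rho_d(\theta)+\eta. \tag{17}$$
Take $d_0=d$ and an integer $L>1/(\theta-\theta')$. Put
$$\sigma=\min\left\{2\theta',\ \frac1d,\ \frac{1-\theta'}{d-1}\right\},\qquad\text{so that}\qquad\rho_d(\theta')=1-\theta'-\frac{\sigma(d-1)}2 .$$
Let $M$ be the least power of two with $M\ge m^{1/\sigma}$, and let
$$q=\left\lceil M^{\theta'}/m\right\rceil,\qquad t=\left\lceil\min\left\{\sqrt m,\ M^{\theta'}/\sqrt m\right\}\right\rceil .$$

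The three terms in the definition of $\sigma$ give
$$\sqrt m\le M^{\theta'},\qquad m^d\le M,\qquad m^{d-1}\le M^{1-\theta'} .$$
By the second inequality $M/m^d$ is an integer, and by the third it is at least $M^{\theta'}/m$. Hence $qm^d\le M$, as the construction requires. We have $t\le2\sqrt m$. The first inequality gives $qt\sqrt m\asymp M^{\theta'}$, as one sees by treating the cases $M^{\theta'}\le m$ and $M^{\theta'}>m$ separately.

We check the conditions of Lemma 10. By (12), $h$ is at least of order $m^{1-2\delta}$. Since $\delta<1/4$ and $\log M=O(\log m)$, condition (a) holds.

By Lemma 9, the expected number of rectangles is $O(bM^{\theta'})=O(M^{\theta'+1/L})=o(k_n)$. Markov's inequality gives (b).

Finally, $m\asymp M^\sigma$, and so
$$qth\asymp M^{\theta'}m^{(d-1)/2-d\delta}\asymp M^{1-\rho_d(\theta')-\sigma d\delta}.$$
Since $\sigma d\le1$, condition (c) follows from (17). Thus PC($dL$) is false, contrary to the assumption. □

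*Proof of Theorem 5.* Suppose that a polynomial time estimator has $R_{n,k_n}(\tilde A_n)=O(n^{-\rho_*(\theta)-\eta})$. Choose $\theta'$ and $\delta$ as in (17), with $\rho_*$ in place of $\rho_d$. Take $d_0=2$ and $L=t=1$, so that $r=2$ and $m=b$. Put
$$\sigma=\min\{2\theta',\ 2(1-\theta')/3\}\le1/2,\qquad\text{so that}\qquad\rho_*(\theta')=1-\theta'-\sigma/2 .$$
Let $M$ be the least power of two with $M\ge m^{1/\sigma}$, and let $q=\lceil M^{\theta'}/\sqrt m\rceil$. We have $\sqrt m\le M^{\theta'}$, $m^2\le M$ and $m^{3/2}\le M^{1-\theta'}$. As before, these give $qm^2\le M$ and $q\sqrt m\asymp M^{\theta'}$.

Condition (a) holds because $h\asymp m^{1-2\delta}$.

In each of the first $q$ compartments, the removed cells form the product of two sets of indices, whose sizes add up to at most $\kappa$. The rest of the compartment is a union of at most $\kappa+2=O(\sqrt m)$ slabs. So $S$ is a union of $O(M^{\theta'})=o(k_n)$ rectangles, which is (b).

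Finally, $qh\asymp M^{1-\rho_*(\theta')-2\sigma\delta}$ and $2\sigma\le1$, which gives (c). By Lemma 10, PC(2) is false, contrary to the assumption. □

## References

Berthet, Q. and Rigollet, P. (2013), 'Complexity theoretic lower bounds for sparse principal component detection', *Proc. 26th Conference on Learning Theory*.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989), 'Learnability and the Vapnik–Chervonenkis dimension', *J. ACM* **36**, 929–965.

Brennan, M. and Bresler, G. (2020), 'Reducibility and statistical-computational gaps from secret leakage', *Proc. 33rd Conference on Learning Theory*.

Brunel, V.-E. (2016), 'Adaptive estimation of convex and polytopal density support', *Probab. Theory Relat. Fields* **164**, 1–16.

Bshouty, N. H., Goldman, S. A., Mathias, H. D., Suri, S. and Tamaki, H. (1998), 'Noise-tolerant distribution-free learning of general geometric concepts', *J. ACM* **45**, 863–890.

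Candès, E. and Tao, T. (2007), 'The Dantzig selector: statistical estimation when p is much larger than n', *Ann. Statist.* **35**, 2313–2351.

Chatterjee, S. and Goswami, S. (2021), 'Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees', *Ann. Statist.* **49**, 2531–2551.

Davies, P. L. and Kovac, A. (2001), 'Local extremes, runs, strings and multiresolution', *Ann. Statist.* **29**, 1–65.

Devroye, L. and Wise, G. L. (1980), 'Detection of abnormal behavior via nonparametric estimation of the support', *SIAM J. Appl. Math.* **38**, 480–488.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023), 'Information-computation tradeoffs for learning margin halfspaces with random classification noise', *Proc. 36th Conference on Learning Theory*.

Donoho, D. L. (1997), 'CART and best-ortho-basis: a connection', *Ann. Statist.* **25**, 1870–1911.

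Hartigan, J. A. (1987), 'Estimation of a convex density contour in two dimensions', *J. Amer. Statist. Assoc.* **82**, 267–270.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *J. Amer. Statist. Assoc.* **58**, 13–30.

Khachiyan, L. G. (1979), 'A polynomial algorithm in linear programming', *Soviet Math. Dokl.* **20**, 191–194.

Klemelä, J. (2004), 'Complexity penalized support estimation', *J. Multivariate Anal.* **88**, 274–297.

Korostelev, A. P. and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics 82, Springer.

Luo, Y. and Zhang, A. R. (2020), 'Open problem: average-case hardness of hypergraphic planted clique detection', *Proc. 33rd Conference on Learning Theory*.

Luo, Y. and Zhang, A. R. (2022), 'Tensor clustering with planted structures: statistical optimality and computational limits', *Ann. Statist.* **50**, 584–613.

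Ma, Z. and Wu, Y. (2015), 'Computational barriers in minimax submatrix detection', *Ann. Statist.* **43**, 1089–1116.

Mammen, E. and Tsybakov, A. B. (1995), 'Asymptotical minimax recovery of sets with smooth boundaries', *Ann. Statist.* **23**, 502–524.

Müller, D. W. and Sawitzki, G. (1991), 'Excess mass estimates and tests for multimodality', *J. Amer. Statist. Assoc.* **86**, 738–746.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998), 'Boosting the margin: a new explanation for the effectiveness of voting methods', *Ann. Statist.* **26**, 1651–1686.

Scott, C. and Nowak, R. (2006), 'Learning minimum volume sets', *J. Mach. Learn. Res.* **7**, 665–704.

Xu, Z., Ghosh, S. and Tan, Y. S. (2026), 'On the statistical optimality of optimal decision trees', arXiv:2603.05340.

Zhang, A. and Xia, D. (2018), 'Tensor SVD: statistical and computational limits', *IEEE Trans. Inform. Theory* **64**, 7311–7338.
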